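# Essentiality of Quantum Money in a Random Matching Economy without a Ledger

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an economy gains anything by using quantum rather than classical information as its medium of exchange. In our model $N$ agents with discount rate $r$ meet in random pairs, buyers have private valuations and pay to visit sellers, and only information is durable. Traders may use a trusted escrow circuit that has no memory. For fixed $r$ and $N\to\infty$, all Nash equilibria of all classical arrangements stay bounded away from the first best, and on an open set of preferences their surplus vanishes. In contrast, for small $r$ and $N$ at least of order $r^{-2}$, noiseless quantum coins support an exact Nash equilibrium with any prescribed fraction below one of the first-best surplus. The horizon is infinite, deviators have unlimited quantum computers, and the circuit holds no secret. A coalition of bounded size earns no more than it could with unforgeable physical tokens. The money supply can be a publicly known entangled state that trade preserves. For fixed efficiency and coalition size, a wallet has $O(\log(1/r))$ qubits, independently of $N$.

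## I. INTRODUCTION

### A. General Remark

Quantum networks will allow people to store quantum states and pass them on, and it is natural to ask what this changes for economics. Early quantum games met the objection that classical rules can reproduce their effects [2]. Later work compared quantum and classical advice within one Bayesian game. Bell nonlocality can raise equilibrium welfare [3], even by an arbitrarily large factor [4], and Wang, Scarpa and Winter recently obtained an advantage from separable states [5]. These examples are built from nonlocal games. One would also like an advantage in a problem that economists study for its own sake.

Ikeda and Aoki [1] proposed to look for it in the theory of money. They quantized the Kiyotaki–Wright economy [6], let agents swap quantum goods through a consensus circuit, and asked which quantum states can become media of exchange. Their main theorem shows that, in their three-person model, the goods converge to a classical mixture. Quantum fiat money was left as a problem. It thus remained unclear whether the quantum character of money can persist in equilibrium and make anyone better off than classical information would.

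### B. Quantum Information as Fiat Money

Money is called *essential* if it supports outcomes that cannot be reached without it [7]. Kocherlakota showed that physical tokens substitute for a record of past trades [8], and that two kinds of tokens prevent the concealment of holdings [9]. Without tokens or records, community enforcement weakens as the population grows [10]. It also fails among sufficiently long-lived agents who can erase their records [11]. Central bank researchers have argued that digital cash needs a ledger [12], and the no-cloning theorem has been proposed as a way around this need [13, 14].

The cryptographic literature does not settle the equilibrium question. Wiesner's banknotes are checked by the bank [13]. Haar-random coins [15] are now known to have optimal query security, but relative to a verification oracle [16]. Public-key coins rest on computational assumptions [17]. The franchised money of Roberts and Zhandry gives each user a secret key and is secure against bounded coalitions of efficient adversaries [18].

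The closest work is by Behera and Sattath [19], who introduced the idea of verifying a coin by comparing it with other coins. Their symmetric-subspace test admits forgeries, although the expected gain is negligible under all-or-nothing accounting. Each incoming payment also requires a fresh coin from the bank.

A monetary steady state requires more. Coins must circulate forever without a bank, and a patient agent may experiment on them for as long as she likes. Moreover, any positive gain from doing so, however small, destroys an exact equilibrium.

### C. Summary of Our Contribution

We prove that quantum money is essential in a random matching economy with private valuations and costly visits. There are no physical tokens and no ledger. As in [1], exchange passes through a neutral circuit, which remembers nothing from one meeting to the next.

Theorem II.2 bounds the welfare of every classical arrangement in a large population. It allows correlated secrets, identities, clocks and interactive protocols. On an open set of preferences the limiting bound is zero.

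Theorem II.5 is the main technical result. It constructs coins with which no coalition of bounded size can earn more than it could with unforgeable physical tokens. The inequality has no error term, because we bound the discounted probability of forgery by a small multiple of the discounted number of failed attempts.

Theorem II.8 deduces an exact, nearly first-best Nash equilibrium for sufficiently patient agents in a sufficiently large population. Its steady state can be entangled. Proposition II.9 shows that the wallet size $O(\log(1/r))$ has the optimal order among implementations of our trading rule by fixed, unentangled wallets.

We borrow the two kinds of tokens from [9] and verification by comparison from [19]. Our test uses an orthogonal symmetry of tensor powers of stabilizer states, of the kind studied by Gross, Nezami and Walter [20]. The Fourier analysis of the counterfeiter follows the viewpoint of Zhandry's compressed oracle [21], which was applied to cloning in [16]. Unlike [19], we rely on a neutral circuit and on a bound for the size of coalitions.

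## II. QUANTUM MONEY AS AN ESSENTIAL MEDIUM OF EXCHANGE

### A. An Economy in Which Only Information Is Durable

There are $N\ge3$ agents and periods $t=0,1,\dots$. The discount factor is $\delta=N/(N+r)$ with $r\in(0,1]$. An agent is a buyer once in $N$ periods on average, so $r$ is the discount rate on her own time scale.

In each period an ordered pair of distinct agents, a buyer and a seller, is drawn uniformly. The buyer's valuation $\theta$ is $u_H$ with probability $p\in(0,1)$ and $u_L$ otherwise. All draws are independent. Only the pair observes the meeting, and only the buyer observes $\theta$. The period proceeds as follows.

1. The seller sends the buyer an advertisement, which is an arbitrary message.
2. The buyer either stays home, which ends the period, or visits the seller at cost $\kappa$.
3. During a visit the two may communicate, and the seller may produce one unit of a perishable good at cost $c$. They may deposit registers and the good in an *exchange circuit*. The circuit processes the registers, returns them, and decides whether the buyer receives the good. The buyer gains $\theta$ if she consumes it.

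Throughout we assume
$$0<\kappa<u_L\le c<u,\qquad u:=u_H-\kappa. \tag{1}$$
Trade is therefore efficient exactly when $\theta=u_H$. Welfare $W$ is $1-\delta$ times the expected discounted sum of all payoffs. Its first-best value is $W^*=p(u-c)$.

**Definition II.1.** An *arrangement* consists of an initial state distributed among the agents, rules of communication during visits, and an exchange circuit with no memory between uses. Agents have full control of their registers and unlimited storage and computation. The arrangement is *classical* if all states and operations are classical. A classical circuit may depend on the date, on the identities of the pair, and on a secret drawn at the start.

We will use one elementary estimate repeatedly. A given set of $g$ agents takes part in a period with probability at most $2g/N$. Suppose a quantity is at most $u_H$ in those periods and zero in the others. Then its expected sum from a stopping time onward, discounted to that time, is at most
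$$u_H(1+2g/r)\le 3gu_H/r. \tag{2}$$

### B. Failure of Classical Information as a Medium of Exchange

Put $\lambda=\max\{1,(u_H-c)/u_L\}$ and
$$W_0=\max\{p\kappa(\lambda-1),\ p(u_H-c)-\kappa\}.$$
By (1), $0\le W_0<W^*$. Moreover $W_0=0$ whenever
$$u_H-c\le u_L\quad\text{and}\quad p(u_H-c)\le\kappa. \tag{3}$$
For example, (1) and (3) hold in a neighborhood of $(u_H,c,u_L,\kappa,p)=(10,6,5,2,1/4)$.

**Theorem II.2.** *Every Nash equilibrium of every classical arrangement satisfies*
$$W\le W_0+\frac{6p\lambda u_H}{r}\,N^{-r/2}.$$

*Proof.* Fix a period $t$. Condition on the secret and on the whole history up to and including the advertisement, but not on the current $\theta$. Let $a_H$ and $a_L$ be the probabilities that the two types of buyer visit. Let $x\le a_H$ be the probability that the high type obtains the good.

Consider the following deviation of an agent, Alice. Suppose that at $t$ she is a buyer of low type and her strategy tells her to stay home. She instead plays the rest of the period as her high type would. Afterwards she continues as if she had stayed home. This is feasible because her information can be copied. Her expected gain in period $t$ is $u_Lx-\kappa a_H$.

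To bound her later loss, couple the plays with and without the deviation. Let $I$ consist at first of the seller of period $t$, and let anyone who is later paired with a member of $I$ join $I$. Since the circuit has no memory, agents outside $I$ act identically in both plays. Alice's later payoffs therefore agree until the period $T$ in which she joins $I$.

When $|I|=j$, the set grows with probability $\pi_j\le 2j/N$ per period. The expected discount over this waiting time is
$$\frac{\pi_j}{\pi_j+r/N}\le\Big(1+\frac r{2j}\Big)^{-1}\le\Big(\frac j{j+1}\Big)^{r/2},$$
by Bernoulli's inequality. The waiting times are independent, and the order of joining is uniform and independent of them. Hence
$$\mathbb E\,\delta^{T-t}\le\frac1{N-1}\sum_{j=2}^Nj^{-r/2}\le\frac1N\sum_{j=1}^Nj^{-r/2}\le2N^{-r/2}.$$
By (2), her expected later loss, discounted to $t$, is at most $6u_HN^{-r/2}/r$. Summing the Nash inequalities over all agents gives
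$$\mathbb E\big[(1-a_L)(u_Lx-\kappa a_H)\big]\le 6u_HN^{-r/2}/r. \tag{4}$$

The surplus generated by a high type is at most $y=(u_H-c)x-\kappa a_H$, which obeys both
$$y\le\lambda(u_Lx-\kappa a_H)+(\lambda-1)\kappa\quad\text{and}\quad y\le u_H-c-\kappa.$$
A low type generates at most $-\kappa a_L$. Give the two bounds on $y$ the weights $1-a_L$ and $a_L$. The conditional surplus of period $t$ is then at most
$$py-(1-p)\kappa a_L\le W_0+p\lambda(1-a_L)(u_Lx-\kappa a_H).$$
Apply (4) and average over $t$. ∎

The deviation only copies data, so computational cryptography does not prevent it.

### C. Tokens, Strategies and Welfare

We next describe a benchmark with unforgeable physical tokens. Fix an even $k\ge2$ and put $\ell=k+2$. A *wallet of balance* $m\in\{0,\dots,k\}$ consists of $m+1$ green tokens followed by $k+1-m$ red ones. Every wallet thus has $\ell$ tokens and contains both colors.

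To trade, both parties must show complete wallets with *admissible* balances, namely at least $1$ for the buyer and at most $k-1$ for the seller. The buyer then gives a green token and receives a red token and the good. The *token rule* prescribes a visit and a trade exactly when $\theta=u_H$ and both balances are admissible. The initial vector of balances $\mathbf m_0$ is uniform among those with sum $Nk/2$.

We also need the best payoff of a coalition $C$ when the other agents, the *outsiders*, follow the rule. The coalition pools its tokens into a stock $d=(d_1,d_2)$ of green and red ones, and it observes all balances and current draws. It may trade with a willing outsider whenever it can assemble an admissible wallet from its stock. It earns $\theta-\kappa$ from a purchase, $-c$ from a sale, and $\max\{0,\theta-c-\kappa\}$ from a meeting of two members.

This is a finite Markov decision problem. Its state is the vector of outsiders' balances, which determines $d$. We denote its optimal value by $V_C\ge0$.

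**Proposition II.3.** *The initial distribution is stationary under the token rule, and the rule has welfare at least $\big(1-\frac2{k+1}\big)W^*$. There are $r_0,N_0>0$, depending only on $k$ and the preferences, such that for $r\le r_0$ and $N\ge N_0/r^2$ each agent $i$ attains $V_{\{i\}}$ by following the rule.*

*Proof.* A transfer and its reverse are equally likely, so the uniform distribution is stationary. The probability that a given agent has balance $m$ is proportional to the number of ways in which the other $N-1$ balances sum to $Nk/2-m$. Convolutions of discrete uniform distributions are symmetric and unimodal, so this number is smallest at $m=0$ and $m=k$. Each of these balances has probability at most $1/(k+1)$, which gives the welfare bound.

Let $U_i$ be the value of the rule to $i$, and let $e_i$ be the $i$th unit vector. Since $u_L-\kappa<c$, the function $U_i$ solves the Bellman optimality equation provided that
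$$c\le\Delta:=\delta\,[U_i(\mathbf m+e_i-e_j)-U_i(\mathbf m)]\le u \tag{5}$$
for all $j\ne i$ for which both vectors are feasible.

Run two copies $X,Y$ of the economy from these vectors, with the same draws. If a trade occurs in only one copy, the difference $|X_l-Y_l|$ falls by one for one partner and rises by at most one for the other. Hence $\|X-Y\|_1\le2$ at all times.

Let $\sigma$ be the first period in which $i$ is paired with another agent whose balances differ in the two copies. Such a pairing has conditional probability at most $4/(N(N-1))$ per period. Thus $\mathbb E\,\delta^\sigma=O(1/(rN))$. By (2), the periods from $\sigma$ onward contribute $O(1/(r^2N))$ to $\Delta$.

Let $T$ be the earlier of $\sigma$ and the first period in which $i$ trades in only one copy. Until $T$ we have $X_i=Y_i+1$. If $T<\sigma$, one of two events occurs.

- $A$: agent $i$ buys only in $X$, because $Y_i=0$. The payoff difference is $u$.
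- $A'$: agent $i$ sells only in $Y$, because $X_i=k$. The payoff difference is $c$.

After either event, her balances and payoffs agree until $\sigma$.

At least $N/2$ agents have balance below $k$, and at least $N/2$ have positive balance. Take $N\ge7$ and consider a period up to $T$ in which $i$ is drawn. With conditional probability at least $p/8$, she is a high-type buyer whose partner has the same admissible balance in both copies. Such a draw either produces $A$ or lowers both of her balances, and a run of at most $k$ of them produces $A$. The same argument applies to sales and $A'$.

With $\gamma=(p/8)^k$, we conclude that $\Pr(A),\Pr(A')\ge\gamma$, and that $i$ is drawn at most $k/\gamma$ times on average up to $T$. Wald's identity gives $\mathbb E(T+1)\le Nk/(2\gamma)$. Therefore $\mathbb E(1-\delta^{T+1})=O(r)$ and $\Pr(T=\sigma)=O(1/N)$. It follows that
$$\Delta=u\Pr(A)+c\Pr(A')+O\big(r+1/(r^2N)\big).$$
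Up to an error of the same order, $\Delta$ lies between $c+\gamma(u-c)$ and $u-\gamma(u-c)$. This proves (5) for small $r_0$ and large $N_0$. ∎

### D. Quantum Circuit for Comparing and Exchanging Coins

We now replace tokens by quantum states. Fix a bound $g\ge1$ on the size of coalitions and put $n=(g+2)\ell$. Let $q$ be an odd prime, and assume
$$\alpha:=\sqrt{\frac{40\ell}{q-1}}\le\frac{\kappa r}{16gu_H},\qquad N\ge2n(n+1)+g+3. \tag{6}$$

A *slot* is the Hilbert space $\mathcal H$ with orthonormal basis $|x\rangle$, $x\in\mathbb F_q^n$. Let $\zeta=e^{2\pi i/q}$. For a symmetric $n\times n$ matrix $Q$ over $\mathbb F_q$, define
$$\phi_Q=q^{-n/2}\sum_x\zeta^{x^TQx}|x\rangle .$$
Let $\Omega$ be the set of pairs $\omega=(Q_1,Q_2)$ of symmetric matrices, so that $|\Omega|=q^{n(n+1)}$. Given $\omega$, a green coin is $\phi_{Q_1}$ and a red coin is $\phi_{Q_2}$. The *genuine wallet* of balance $m$ is
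$$\Phi_\omega(m)=\phi_{Q_1}^{\otimes(m+1)}\otimes\phi_{Q_2}^{\otimes(k+1-m)}.$$

Balances are drawn as in Sec. II C, and each agent is told her own. The initial quantum state is
$$\Psi(\mathbf m)\propto\sum_{\omega\in\Omega}w_\omega\otimes\bigotimes_{i=1}^N\Phi_\omega(m_i), \tag{7}$$
where the $w_\omega$ are unit vectors in a space that no agent can access. Two choices are of interest.

- In the *separable issue* the $w_\omega$ are orthonormal. This describes a founder who draws $\omega$, mints the coins and forgets $\omega$.
- In the *entangled issue* all $w_\omega$ are equal. Then (7) is the uniform superposition of all basis states for which $\sum xx^T=0$ over the green slots and also over the red slots. Its description is public, and there is no secret to forget.

By the quadratic Gauss sum, $|\langle\phi_Q,\phi_{Q'}\rangle|=q^{-\operatorname{rank}(Q-Q')/2}$. Let $\Theta_\omega$ be the tensor product of $w_\omega$ with the genuine wallets of at least $N-g-1$ agents. By (6), $|\langle\Theta_\omega,\Theta_{\omega'}\rangle|\le1/(q|\Omega|)$ for $\omega\ne\omega'$. The Gram matrix of these vectors is therefore within $1/3$ of the identity in operator norm. For any vector-valued function $f$ on $\Omega$, with $\|f\|^2=\sum_\omega\|f(\omega)\|^2$, we obtain
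$$\tfrac23\|f\|^2\le\Big\|\sum_\omega\Theta_\omega\otimes f(\omega)\Big\|^2\le\tfrac43\|f\|^2. \tag{8}$$

**The circuit.** A $b\times b$ matrix $O$ over $\mathbb F_q$ with $O^TO=1$ acts unitarily on $b$ slots by
$$|x_1,\dots,x_b\rangle\mapsto\Big|\sum_jO_{1j}x_j,\ \dots,\ \sum_jO_{bj}x_j\Big\rangle .$$
This action preserves $\sum_jx_j^TQx_j$, so it fixes $\phi_Q^{\otimes b}$ for every $Q$.

The circuit runs only if the seller has deposited the good and each party has inserted $\ell$ slots and announced an admissible balance. Otherwise it returns the deposits untouched. The announcements assign colors to the $2\ell$ slots. Let $\Lambda$ be the projection onto the vectors fixed by the orthogonal group of the green slots and by that of the red slots. It does not depend on $\omega$.

The circuit measures $\{\Lambda,1-\Lambda\}$. If the test passes, it swaps the buyer's last green slot with the seller's first red slot and releases the good. If the test fails, it discards the good. In both cases each party learns the outcome and takes back her $\ell$ slots.

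**The honest strategy.** A seller advertises "open" exactly when her balance is below $k$. A buyer visits exactly when the seller is open, $\theta=u_H$, and her own balance is positive. An open seller who is visited produces and deposits the good. Both insert their wallets, announce their balances, and update these balances if the test passes. They do nothing else.

Genuine wallets always pass and become the genuine wallets of the new balances. Honest play thus reproduces the token rule. The next lemma shows that one genuine wallet is enough to expose a false one.

**Lemma II.4.** *Fix $\omega$. Suppose one party inserts a genuine wallet $\Phi'$ and announces its balance. Let $\Phi$ be the genuine wallet of the balance announced by the other party. If $\xi\in\mathcal H^{\otimes\ell}\otimes\mathcal K$ is orthogonal to $\Phi\otimes\mathcal K$, where $\mathcal K$ is any auxiliary space, then*
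$$\|\Lambda(\Phi'\otimes\xi)\|^2\le\frac{2\ell}{q-1}\|\xi\|^2.$$

*Proof.* Let $P_j$ project slot $j$ of $\xi$ onto its genuine coin. Then $\xi$ is the orthogonal sum of the vectors $\xi_j=P_1\cdots P_{j-1}(1-P_j)\xi$, $1\le j\le\ell$.

Pair slot $j$ with a slot of $\Phi'$ of the same color, which holds $\phi_Q$, say. Let $\Pi_j$ be the average of the rotations
$$|x,y\rangle\mapsto|ax-by,\ bx+ay\rangle,\qquad a^2+b^2=1,$$
on this pair. These rotations form a group of order $q\pm1$. Thus $\Pi_j$ is a projection and $\Lambda\le\Pi_j$.

The vectors $\phi_{Q,v}=q^{-n/2}\sum_x\zeta^{x^TQx+v\cdot x}|x\rangle$ form an orthonormal basis of $\mathcal H$. A rotation sends $\phi_{Q,v}\otimes\phi_{Q,0}$ to $\phi_{Q,av}\otimes\phi_{Q,bv}$. Slot $j$ of $\xi_j$ involves only $v\ne0$. Every rotation with $b\ne0$ therefore sends $\Phi'\otimes\xi_j$ to a vector orthogonal to it. Only two rotations have $b=0$, so
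$$\|\Lambda(\Phi'\otimes\xi_j)\|^2\le\frac2{q-1}\|\xi_j\|^2.$$
The triangle and Cauchy–Schwarz inequalities finish the proof. ∎

### E. Coalitions and Quantum Counterfeiting

We allow a coalition to share one laboratory and to apply arbitrary adaptive quantum operations. It may, for example, keep registers entangled with those it inserts, measure coins weakly, or reuse rejected wallets.

**Theorem II.5.** *Assume (6) and an initial state of the form (7). Let $C$ be a coalition of at most $g$ agents, and let all outsiders be honest. For every quantum strategy of $C$, the expected discounted sum of its members' payoffs is at most $\mathbb E\,V_C(\mathbf m_0)$.*

We first make precise what it means to hold at most $d$ coins' worth of information. For a pair $S=(S_1,S_2)$ of symmetric matrices, put $\omega\cdot S=\operatorname{tr}(Q_1S_1+Q_2S_2)$. Since $q$ is odd, this pairing is nondegenerate. Every vector-valued function on $\Omega$ therefore has a unique expansion
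$$\psi(\omega)=\sum_S\zeta^{\omega\cdot S}\,\hat\psi(S).$$
We say that $\psi$ has *degree at most $d$* if $\hat\psi(S)\ne0$ implies $\operatorname{rank}S_1\le d_1$ and $\operatorname{rank}S_2\le d_2$.

Linear maps independent of $\omega$ do not raise the degree, and degree bounds add under tensor products. Since $x^TQx=\operatorname{tr}(Qxx^T)$, a genuine wallet with $a=(a_1,a_2)$ coins of the two colors has degree at most $a$.

Given the outsiders' balances and the corresponding stock $d$, define
$$J\psi=\sum_\omega w_\omega\otimes\bigotimes_{j\notin C}\Phi_\omega(m_j)\otimes\psi(\omega),\qquad \mathcal G=\{J\psi:\psi\text{ has degree at most }d\}.$$
Here $\psi$ takes values in the coalition's Hilbert space. The initial state lies in $\mathcal G$. We call an announcement of the coalition *covered* if its coin counts $a$ satisfy $a\le d$ in both colors.

**Lemma II.6.** *Consider a test between the coalition and an outsider. For each $G\in\mathcal G$ there is $G_0\in\mathcal G$ with $\Lambda G_0=G_0$ and*
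$$\|\Lambda(G-G_0)\|^2\le\frac{\alpha^2}4\,\|G-G_0\|^2. \tag{9}$$
*If the announcement is not covered, then $G_0=0$. If it is covered, the swap sends $G_0$ into the space $\mathcal G$ of the new balances.*

*Proof.* Write $G=J\psi$ with $\psi(\omega)\in\mathcal H^{\otimes\ell}\otimes\mathcal K$, where the first factor is inserted in the circuit. Let $\Phi_\omega$ be the announced genuine wallet, and put
$$\chi(\omega)=(\langle\Phi_\omega|\otimes1)\psi(\omega).$$
Let $\chi_0$ be the part of the Fourier expansion of $\chi$ with $\operatorname{rank}S_b\le d_b-a_b$ for both colors $b$. Define $G_0=J(\Phi\otimes\chi_0)$.

This vector lies in $\mathcal G$, is fixed by $\Lambda$, and vanishes if the announcement is not covered. The swap replaces $\Phi_\omega$ by a genuine wallet with counts $a'$, and the new stock is $d-a+a'$. This proves every assertion except (9).

Put $\psi'=\psi-\Phi\otimes\chi_0$, which has degree at most $d$, and put $\chi'=\chi-\chi_0=(\langle\Phi|\otimes1)\psi'$. For $\mathbf x=(x_1,\dots,x_\ell)$, let $M(\mathbf x)$ be the pair formed by the sums of $x_jx_j^T$ over the green slots and over the red slots. Then
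$$\hat\chi'(S)=q^{-n\ell/2}\sum_{\mathbf x}(\langle\mathbf x|\otimes1)\,\hat\psi'\big(S+M(\mathbf x)\big). \tag{10}$$

Suppose $\hat\chi'(S)\ne0$. By the definition of $\chi_0$, some color $b$ has $\operatorname{rank}S_b>d_b-a_b$. By (10), also $\operatorname{rank}S_b\le d_b+a_b$.

Let $X$ be the $n\times a_b$ matrix whose columns are the $x_j$ of color $b$. Assume these columns are linearly independent modulo the column space of $S_b$. Then $(S_b+XX^T)z=0$ forces $S_bz=0$ and $X^Tz=0$. As $S_b$ is symmetric, this gives
$$\operatorname{rank}(S_b+XX^T)=\operatorname{rank}S_b+a_b>d_b,$$
so the corresponding term of (10) vanishes. The fraction of $\mathbf x$ for which independence fails is at most
$$\sum_{j=0}^{a_b-1}q^{\operatorname{rank}S_b+j-n}\le q^{d_b+2a_b-n}\le\frac1q,$$
because $d_b\le g\ell$ and $a_b<\ell$. Apply the Cauchy–Schwarz inequality to the remaining terms of (10), sum over $S$, and use Parseval's identity. The result is $\|\chi'\|^2\le\|\psi'\|^2/q$.

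Now write $\psi'(\omega)=\Phi_\omega\otimes\chi'(\omega)+\xi(\omega)$, with $\xi(\omega)$ orthogonal to $\Phi_\omega\otimes\mathcal K$. Let $\Phi'_\omega$ be the outsider's wallet. Lemma II.4 gives
$$\sum_\omega\|\Lambda(\Phi'_\omega\otimes\psi'(\omega))\|^2\le2\|\chi'\|^2+\frac{4\ell}{q-1}\|\xi\|^2\le\frac{5\ell}{q-1}\|\psi'\|^2 .$$
At least $N-g-1$ outsiders take no part in the test. Applying (8) to both sides costs a factor of $2$. Since $10\ell/(q-1)=\alpha^2/4$, this proves (9). ∎

Call it a *breach* when the coalition passes a test against an outsider with an uncovered announcement, or when a test between two outsiders fails. The first event is forgery and the second is sabotage. Let $\tau\le\infty$ be the period of the first breach. Let $F_t$ be the probability that $t<\tau$ and that a test between the coalition and an outsider fails in period $t$.

**Lemma II.7.** *Under the hypotheses of Theorem II.5,*
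$$\mathbb E\,\delta^\tau\le4\alpha\sum_{t\ge0}\delta^tF_t,\qquad \Pr(\tau<t)\le\tfrac12\big(e^{8g\alpha t/N}-1\big). \tag{11}$$

*Proof.* A *transcript* $h$ lists the initial balances and the draws, actions, announcements and test outcomes so far. We may show the whole transcript to the coalition and let it keep purifications of all its operations, since this only enlarges its set of strategies. Each transcript then carries a vector $\Psi_h$ with $\|\Psi_h\|^2=\Pr(h)$.

If $h$ contains no breach, let $\mathcal G_h$ be the space $\mathcal G$ of its current balances. Otherwise let $\mathcal G_h=\{0\}$. Define
$$B_t=\sum_h\operatorname{dist}(\Psi_h,\mathcal G_h)^2,$$
where $h$ runs over the transcripts at the start of period $t$. Then $B_0=0$ and $\Pr(\tau<t)\le B_t$.

Every step of the game replaces $\Psi_h$ by vectors $K_y\Psi_h$, indexed by the outcome $y$, where $\sum_yK_y^\dagger K_y=1$. If $K_y\mathcal G_h\subseteq\mathcal G_{hy}$ for all $y$, the step does not increase the sum of squared distances. This condition holds for the random draws and for all steps after a breach. It holds for the coalition's own operations, including meetings of two members, because they do not depend on $\omega$. It also holds for a test between two outsiders, since vectors of $\mathcal G_h$ pass and are mapped to the new $\mathcal G$.

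It remains to treat a test between the coalition and an outsider before any breach. Let $G$ be the point of $\mathcal G_h$ nearest to $\Psi_h$, and take $G_0$ from Lemma II.6. Put
$$z=\|\Psi_h-G\|,\qquad R=\|(1-\Lambda)\Psi_h\|,\qquad \eta=\|\Lambda(G-G_0)\|.$$
The vector $(1-\Lambda)(G-G_0)=(1-\Lambda)G$ has norm at most $R+z$. Hence (9) gives $\eta^2\le\frac{\alpha^2}4\big(\eta^2+(R+z)^2\big)$. As $\alpha\le1/2$, it follows that $\sqrt2\,\eta\le\alpha(R+z)$.

Approximate the passing branch by the swap of $G_0$, and the failing branch by $G-G_0$. Both vectors lie in the required spaces. If the input were $G$, each branch would have error $\eta$. For the input $\Psi_h$, the sum of the two squared distances is therefore at most
$$(z+\sqrt2\,\eta)^2\le\big((1+\alpha)z+\alpha R\big)^2\le(1+2\alpha)\big((1+\alpha)z^2+\alpha R^2\big)\le(1+4\alpha)z^2+2\alpha R^2 .$$

The draw of period $t$ is independent of the past, so the draws that involve the coalition carry at most the fraction $2g/N$ of $B_t$. The quantities $R^2$ sum to $F_t$. With $\mu=1+8g\alpha/N$ we obtain
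$$B_{t+1}\le\mu B_t+2\alpha F_t,\qquad\text{hence}\qquad B_{t+1}\le2\alpha\sum_{s\le t}\mu^{t-s}F_s .$$
Since $F_s\le2g/N$, we have $B_t\le(\mu^t-1)/2$, which gives the second bound in (11). For the first bound,
$$\mathbb E\,\delta^\tau=(1-\delta)\sum_t\delta^t\Pr(\tau\le t)\le2\alpha\,\frac{1-\delta}{1-\delta\mu}\sum_s\delta^sF_s .$$
The fraction equals $r/(r-8g\alpha)$, which lies between $1$ and $2$ by (6). ∎

The second bound in (11) is ordinary unforgeability. Over a fixed horizon, a breach has probability exponentially small in $\log q$. The first bound is what an exact equilibrium requires, because it also controls arbitrarily cautious attacks.

*Proof of Theorem II.5.* Let $\pi_t$ be the coalition's payoff in period $t$, and let $\mathbf m_t$ be the outsiders' balances at its start. Let $Z_t\ge0$ be the optimal value of the token problem given $\mathbf m_t$ and the draw of period $t$. By the Bellman equation, $Z_t-V_C(\mathbf m_t)$ has mean zero given the past.

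Let $f_t$ indicate a failed test between the coalition and an outsider. For $t<\tau$ we claim that
$$\pi_t+\delta V_C(\mathbf m_{t+1})\le Z_t-\kappa f_t. \tag{12}$$
A meeting of two outsiders follows the token rule, and a meeting of two members yields at most $\max\{0,\theta-c-\kappa\}$. In a mixed meeting, a passed test has a covered announcement, so it is a feasible token trade with the same payoff. In any other mixed meeting the balances are unchanged and the member earns at most zero. If the test failed, she has paid $\kappa$ as a buyer or $c>\kappa$ as a seller. This proves (12).

Multiply (12) by $\delta^t$ and sum over $t<\tau$. Using $Z_\tau\ge0$ when $\tau$ is finite, we find
$$\sum_{t<\tau}\delta^t\pi_t\le V_C(\mathbf m_0)+\sum_{t\le\tau}\delta^t\big(Z_t-V_C(\mathbf m_t)\big)-\kappa\sum_{t<\tau}\delta^tf_t .$$
The middle sum has mean zero, because its terms are dominated by a geometric series and the event $\{t\le\tau\}$ is decided before period $t$. By (2), the periods from $\tau$ onward are worth at most $(3gu_H/r)\,\mathbb E\,\delta^\tau$. Lemma II.7 now gives
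$$\mathbb E\sum_t\delta^t\pi_t\le\mathbb E\,V_C(\mathbf m_0)-\Big(\kappa-\frac{12gu_H\alpha}r\Big)\sum_t\delta^tF_t .$$
By (6), the coefficient in parentheses is at least $\kappa/4$. ∎

A coalition may still profit from pooling its coins, as it could with physical tokens. The theorem says that quantum operations add nothing to this profit.

### F. Quantum Fiat Money in Equilibrium

We can now state the main result.

**Theorem II.8.** *Fix preferences satisfying (1), a number $\varepsilon\in(0,1)$ and an integer $g\ge1$. There are $r_0,N_0,K>0$ with the following property. For all $r\le r_0$ and $N\ge N_0/r^2$, there is a quantum arrangement, whose circuit has no memory and no secret, such that:*

1. *Honest play is an exact Nash equilibrium against all quantum strategies, and $W\ge(1-\varepsilon)W^*$.*
2. *Each honest agent stores at most $K\log(1/r)$ qubits.*
3. *No coalition of at most $g$ agents can earn more than its optimal payoff in the token economy.*
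4. *The state of the economy is the same in every period. It can be chosen to be separable, or to be entangled between each agent and the rest.*

*For each fixed $r$, the best equilibrium welfare over all classical arrangements has limit superior at most $W_0<W^*$ as $N\to\infty$. Under (3), it tends to zero.*

*Proof.* Choose an even $k$ with $2/(k+1)\le\varepsilon$. Take $r_0\le1/2$ and $N_0$ from Proposition II.3, and enlarge $N_0$ so that the second condition in (6) holds. By Bertrand's postulate, the first condition holds for a prime $q=O(r^{-2})$. A wallet has $\ell n\lceil\log_2q\rceil$ qubits and the balance takes constant space, which proves 2.

Theorem II.5 is statement 3. For $C=\{i\}$ it bounds every deviation by $\mathbb E\,V_{\{i\}}(\mathbf m_0)$. By Proposition II.3, honest play attains this value and has the stated welfare. This proves 1.

Honest trade sends $\Psi(\mathbf m)$ to $\Psi(\mathbf m')$, where $\mathbf m'$ is the new vector of balances. The distribution of balances is stationary, so the joint state of balances and wallets is stationary too. The separable issue is a mixture of product states.

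For the entangled issue, fix an agent $i$ and the balances. By (8), the products of the other agents' wallets are linearly independent as $\omega$ varies. The vectors $\Phi_\omega(m_i)$ are not all parallel, so $\Psi(\mathbf m)$ has Schmidt rank greater than one. The mixture over $\mathbf m$ is also entangled, because the balances can be read locally. This proves 4.

The classical assertions follow from Theorem II.2 and from the fact that no trade is always an equilibrium. ∎

Thus entanglement can persist in a medium of exchange, in contrast with what happens under the circuit of [1]. The separable issue shows that the welfare gain itself requires only nonorthogonal states.

### G. Patience and the Size of a Wallet

Our wallets grow as agents become more patient. We show that some growth is necessary, because a patient agent can afford to learn a small wallet by trial and error.

A *fixed coinage of dimension $D$* consists of a random parameter $\omega$, independent of the balances, unit vectors $\Phi_\omega(0),\dots,\Phi_\omega(k)\in\mathbb C^D$, and a circuit. Given $\omega$ and the balances, the initial state is the product of these wallets. The circuit takes two announced balances and two $D$-dimensional registers. It may depend on $\omega$, but not on dates or identities. On genuine wallets with true admissible balances, it releases the good and returns the genuine wallets of the new balances. The separable issue is an example.

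**Proposition II.9.** *Fix $k$, $r$ and $D$. Suppose that, for arbitrarily large $N$, honest play is a Nash equilibrium of some fixed coinage of dimension $D$. Then $\log_2D\ge\frac14\log_2(1/r)-O(1)$, where the constant depends only on the preferences.*

*Proof.* The stationary balances are independent uniform variables conditioned on an event of probability at least $1/(Nk+1)$. By Hoeffding's inequality, their empirical distribution tends in probability to the uniform one. Put $p'=pk/(k+1)\ge2p/3$. By symmetry, an agent's equilibrium payoff is at most $p'(u-c)/r+o(1)$.

Let Alice deviate by never selling. Whenever she is a high-type buyer and the seller is open, she visits, announces balance $k$, and inserts a state $v$ of her own making. Against a genuine wallet with balance uniform on $\{0,\dots,k-1\}$, she receives the good with probability $\langle v,A_\omega v\rangle$ for some operator $0\le A_\omega\le1$. The largest eigenvalue of $A_\omega$ is $1$, since $\Phi_\omega(k)$ always passes.

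Fix $T$ and consider the first $TN$ periods. Let $I$ start as $\{\text{Alice}\}$ and grow as in the proof of Theorem II.2. Its expected size stays below $e^{2T}$. With probability tending to one, every partner of Alice is therefore outside $I$ when they meet. Such a partner holds the same balance and genuine wallet as under honest play.

Hence, up to a vanishing error, her visits arrive at Poisson rate $p'$ in the time $t/N$, and each insertion of $v$ is an independent trial with success probability $\langle v,A_\omega v\rangle$. The error is uniform over coinages. Discounting allows us to let $T\to\infty$ after $N\to\infty$.

Alice first tries each of the $D^2$ states $|a\rangle$, $(|a\rangle+|b\rangle)/\sqrt2$ and $(|a\rangle+i|b\rangle)/\sqrt2$, with $a<b$, exactly $R=\lceil16D^2u_H^2/c^2\rceil$ times. Linear inversion gives a Hermitian estimate of $A_\omega$ whose mean squared Hilbert–Schmidt error is at most $D^2/R$. From then on she inserts a top eigenvector of this estimate. Its mean acceptance probability is at least $1-2D/\sqrt R\ge1-c/(2u_H)$, so each later visit is worth at least $u-c/2$ on average.

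With $L=D^2R$ experimental visits, her limiting payoff is at least
$$-\kappa L+\Big(\frac{p'}{p'+r}\Big)^L\,\frac{p'(u-c/2)}r\ \ge\ \frac{p'(u-c/2)}r-u_HL .$$
Equilibrium requires $u_HL\ge p'c/(2r)$. Since $L=O(D^4)$, the claim follows. ∎

## III. CONCLUSION AND DISCUSSION

We studied a random matching economy in which only information is durable and exchange passes through a memoryless escrow. In Sec. II B we showed that copying keeps every classical arrangement away from efficiency in a large population, and eliminates the whole surplus under (3). In Secs. II C–II E we built quantum coins that give bounded coalitions no more than physical tokens would. In Sec. II F we obtained an exact and nearly efficient monetary steady state for patient agents, and in Sec. II G we showed that fixed coinages need wallets of logarithmic size. This gives a positive answer, in this economy, to the question of quantum fiat money raised in [1].

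Several restrictions suggest further work. We trust the preparation of the initial state and the escrow, and it would be interesting to replace the escrow by a protocol between the two traders. Our equilibrium is a Nash equilibrium, and we do not claim sequential rationality after a failed test. Storage and gates are noiseless, as in [1]. The classical bound is informative only when $r\log N$ is large, so it says little about small communities.

Two quantitative questions also remain. Our coins grow roughly linearly with the coalition bound $g$, whereas Haar-random states resist cloning from exponentially many copies [16]. One may ask whether a logarithmic dependence on $g$ is compatible with an exact equilibrium and a circuit without secrets. Finally, Proposition II.9 concerns coins that never change. A currency whose hidden parameter evolves through trade might allow wallets of bounded size at every degree of patience.

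## References

[1] K. Ikeda and S. Aoki, Theory of quantum games and quantum economic behavior, arXiv:2010.14098.

[2] S. J. van Enk and R. Pike, Classical rules in quantum games, Phys. Rev. A **66**, 024306 (2002).

[3] N. Brunner and N. Linden, Bell nonlocality and Bayesian game theory, arXiv:1210.1173.

[4] B. Groisman, M. Mc Gettrick, M. Mhalla and M. Pawłowski, How quantum information can improve social welfare, arXiv:1912.10967.

[5] Y. X. Wang, G. Scarpa and A. Winter, Playing Bayesian games better with separable quantum states than with any classical correlation, arXiv:2607.09477.

[6] N. Kiyotaki and R. Wright, On money as a medium of exchange, J. Polit. Econ. **97**, 927 (1989).

[7] N. Wallace, Whither monetary economics?, Int. Econ. Rev. **42**, 847 (2001).

[8] N. Kocherlakota, Money is memory, J. Econ. Theory **81**, 232 (1998).

[9] N. Kocherlakota, The two-money theorem, Int. Econ. Rev. **43**, 333 (2002).

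[10] L. Araujo, Social norms and money, J. Monet. Econ. **51**, 241 (2004).

[11] H. Pei, Community enforcement with endogenous records, arXiv:2401.00839.

[12] H. Armelius, C. A. Claussen and I. Hull, On the possibility of a cash-like CBDC, Sveriges Riksbank Staff Memo (2021).

[13] S. Wiesner, Conjugate coding, SIGACT News **15**(1), 78 (1983).

[14] I. Hull, O. Sattath, E. Diamanti and G. Wendin, Quantum technology for economists, arXiv:2012.04473.

[15] M. Mosca and D. Stebila, Quantum coins, arXiv:0911.1295.

[16] Z. Hao, X. Li, Q. Liu and W. Zhan, More is less: Optimal security for Haar quantum money and more, arXiv:2609.40184.

[17] A. Çakan, V. Goyal, F. Kitagawa, R. Nishimaki and T. Yamakawa, Multi-copy security in quantum cryptography and more, arXiv:2510.12626.

[18] B. Roberts and M. Zhandry, Franchised quantum money, arXiv:2110.09733.

[19] A. Behera and O. Sattath, Almost public quantum coins, arXiv:2002.12438.

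[20] D. Gross, S. Nezami and M. Walter, Schur–Weyl duality for the Clifford group with applications, Commun. Math. Phys. **385**, 1325 (2021).

[21] M. Zhandry, How to record quantum queries, and applications to quantum indifferentiability, CRYPTO 2019.
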